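\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf Selecting a colored graphical Gaussian model is hard even when the posterior identifies it, unless NP${}={}$RP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the consistency of Bayes factors for colored graphical Gaussian models can be turned into an efficient search with a guarantee. We study models on $p$ variables with maximum degree 4, at most 55 colors and strong edges. Their condition number may be exponential in $p$, and they have exponentially small Hellinger affinity with every other coloring of the same graph that has no more colors. Under a colored $G$-Wishart prior with shape at least 2 and a penalty on the number of colors, the posterior over the colorings of the known graph concentrates on the true one after a number of observations that does not depend on $p$. Yet, unless NP${}={}$RP, no randomized polynomial-time algorithm finds the true coloring for all such models, however many observations it draws. Nor can it find any coloring that fits and has a bounded number of colors. Under the randomized exponential time hypothesis, finding the true coloring takes time exponential in $p$. The gap persists for polynomial condition numbers: for each $a\ge3$ there is a class on which the posterior needs $O(p/\log p)$ observations, while polynomial-time algorithms need more than $p^a$ unless NP${}={}$RP.
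\end{abstract}

\noindent{\it Keywords:} Bayes factor; Colored $G$-Wishart distribution; NP-hardness; Statistical--computational gap

\section{Introduction}

Graphical Gaussian models describe conditional independence through zeros of the precision matrix $K$, and are a standard tool for gene expression, cell signalling and imaging data. The colored models of \citet{Hoj08} also require some entries of $K$ to be equal. These equalities can leave very few parameters, which makes the models attractive when the number of variables $p$ exceeds the sample size $n$. In practice the coloring is seldom known and has to be selected from the data.

Several selection methods are available. \citet{Geh11} searches lattices of colored graphs, and \citet{Li21} penalize a composite likelihood. On the Bayesian side, \citet{Mas18} introduced the colored $G$-Wishart prior. \citet{Li20} identified two obstacles to its use: the normalizing constants and the size of the model space. They treat the first with a double reversible jump sampler and the second with a greedy search. They prove that, for fixed $p$, the Bayes factor eventually prefers the true graph to any given competitor, and they point out that this does not guarantee that their search reaches it. There has since been much progress on the first obstacle \citep{Gra22,Cho26}. The second leaves a basic question open. When the posterior singles out the true colored graph, can some efficient search find it?

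For uncolored graphs of bounded degree with strong edges, efficient recovery is possible. If the degree is at most $d$ and the partial correlations on the edges are at least $c$ in absolute value, then $O(dc^{-2}\log p)$ observations and $p^{O(d)}$ operations recover the graph with high probability, whatever the condition number \citep{Mis20}. The evidence of \citet{Kel24} for a gap between statistics and computation in such models concerns growing degrees. It is a gap between $d$ and $d^2$, and it rests on a conjecture about low-degree polynomials. We know of no computational lower bound for selecting colors.

In this paper, we show that the answer for colors is negative unless NP${}={}$RP. We define a class $\cM(p,t)$ of models with degree at most 4, at most 55 colors and partial correlations of size at least $1/3$. A parameter $t$ between $p^3$ and $2^p$ controls the condition number and the separation from other colorings. The underlying graph is given. We prove the following.
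\begin{enumerate}
\item With shape $\delta\geq2$ and a penalty on the number of colors, the posterior concentrates on the true coloring after $O(1+p/\log t)$ observations.
\item Unless NP${}={}$RP, no polynomial-time algorithm finds the true coloring throughout the class from $t$ observations. This remains so if any coloring that fits and has at most $C$ colors is accepted, for any constant $C$.
\item For $t=2^p$, finding the true coloring takes time $2^{\Omega(p)}$ under the randomized exponential time hypothesis.
\end{enumerate}
Thus, for $t=2^p$, a constant number of observations is enough for the posterior, and no number is enough for an efficient search. The lower bounds apply to all algorithms, including greedy searches, penalized likelihoods and Markov chains. They are worst-case bounds and use ill-conditioned matrices. For large $t$ this is unavoidable, since $t^{O(1)}$ observations make selection easy.

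The closest earlier results concern other models. \citet{Chi04} showed that learning Bayesian networks is NP-hard for consistent scores. \citet{Zha14} and \citet{Gup24} obtained computational barriers for sparse regression with ill-conditioned designs. Precision matrices that nearly enforce a sparse linear system appear in \citet{Kel21}. Our reduction uses the encoding of projection games by linear equations \citep{Aro97}, the long code \citep{Bel98} and isolation \citep{Val86,Mul87}. The new ingredient is a colored model whose distribution can be simulated without knowing a hidden solution, although its only coloring with the fewest colors spells that solution out.

Section 2 fixes notation. Section 3 gives the consistency result and Section 4 the lower bounds. Section 5 constructs the hard models, and Section 6 concludes. The longer proofs are in the Appendix.

\section{Preliminaries and notation}

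Let $\Gamma=(V,E)$ be a graph with $p$ vertices. A colored graph $G$ on $\Gamma$ consists of a subset of $E$, a partition of this subset into edge colors, and a partition of $V$ into vertex colors. We write $\cG(\Gamma)$ for the set of these colored graphs and $d_G$ for the total number of colors of $G$. Let $L_G$ be the space of symmetric matrices that are constant on each color and vanish off the diagonal and the edges of $G$. Its coordinates are the $d_G$ color values. Let $P_G$ be the cone of positive definite matrices in $L_G$.

The data $X=(x^1,\dots,x^n)$ are independent draws from $N_p(0,K_T^{-1})$, where $K_T\in P_{G_T}$. Put $S=\sum_ix^i(x^i)^\top$. The normalizing constant of the colored $G$-Wishart distribution is
\[
I_G(\delta,D)=\int_{P_G}|K|^{(\delta-2)/2}\exp\{-\tfrac12\tr(KD)\}\,dK .
\]
We take $D=I$ and $\delta\ge2$, which includes the choice $\delta=3$ of \citet{Li20}. The prior on $\cG(\Gamma)$ is proportional to $e^{-\lambda d_G}$, so that
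\begin{equation}\label{post}
\pi(G\mid X)\propto e^{-\lambda d_G}m_G,\qquad m_G=\frac{I_G(\delta+n,I+S)}{I_G(\delta,I)} .
\end{equation}

The Hellinger affinity between $N_p(0,K^{-1})$ and $N_p(0,K_T^{-1})$ is
\begin{equation}\label{aff}
\rho(K,K_T)=\prod_{i=1}^p\Big(\frac{2\sqrt{\ell_i}}{1+\ell_i}\Big)^{1/2},
\end{equation}
where the $\ell_i$ are the eigenvalues of $K_T^{-1}K$. Put $\rho_G=\sup_{K\in P_G}\rho(K,K_T)$. We call the true model \emph{$\Delta$-separated} if $\rho_G\le e^{-\Delta}$ for every $G\in\cG(\Gamma)$ with $G\neq G_T$ and $d_G\le d_{G_T}$.

For $p\ge100$ and an integer $t$ with $p^3\le t\le2^p$, let $\cM(p,t)$ be the class of triples $(\Gamma,G_T,K_T)$ with the following properties.
\begin{enumerate}
\item[(M1)] $\Gamma$ has maximum degree at most 4, $G_T$ uses all its edges, and $d_{G_T}\le55$.
\item[(M2)] The partial correlation on each edge is at least $1/3$ in absolute value.
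\item[(M3)] $t^{-5000}I\preceq K_T\preceq I$.
\item[(M4)] The model is $\Delta$-separated with $\Delta=\frac15\log t$.
\end{enumerate}
We have not tried to optimize the constants. We say that $G$ \emph{fits} if $\rho_G>t^{-1/5}$. This is a weak requirement: it holds as soon as $P_G$ contains a distribution at Kullback--Leibler divergence less than $\frac25\log t$ from the truth. Condition (M4) says that $G_T$ is the only graph that fits with so few colors.

\section{Model selection consistency}

The first theorem is a finite-sample consistency result that holds simultaneously over all competitors. It allows any graph $\Gamma$, including the complete graph, and it depends on the condition number only through its logarithm.

\begin{theorem}\label{cons}
Let $\delta\geq2$. There is a constant $c$, depending only on $\delta$, with the following property. Suppose that $d_{G_T}\le J$, that $\kappa^{-1}I\preceq K_T\preceq I$, and that the model is $\Delta$-separated. Put $\omega=p+|E|+\log(n\kappa)$. If
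\[
n\ge\delta,\qquad\lambda\ge cJ\omega,\qquad n\Delta\ge J\lambda,
\]
then $\pi(G_T\mid X)\ge1-e^{-2p}$ with probability at least $1-1/p-3e^{-p/2}$.
\end{theorem}

The proof bounds a root of the posterior odds by Hellinger affinities, in the manner of \citet{Bar91} and \citet{Wal01}. It does not use a Laplace approximation.

On $\cM(p,t)$ we have $|E|\le2p$, so $\omega\le3p+5001\log t$ whenever $n\le t$. This gives the following corollary.

\begin{corollary}\label{few}
Let $\delta\ge2$. There are constants $c_1,c_2$, depending only on $\delta$, such that the conclusion of Theorem \ref{cons} holds for every model in $\cM(p,t)$ when
\[
\lambda=c_1(p+\log t),\qquad c_2\Big(1+\frac{p}{\log t}\Big)\le n\le t .
\]
\end{corollary}

For $t=p^a$ the required sample size is $O(p/\log p)$, and for $t=2^p$ it is a constant. If $\Gamma$ is unknown, then by (M1) and (M2) the method of \citet{Mis20} recovers it from $O(\log p)$ further observations.

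\section{Complexity of model selection}

A \emph{search algorithm} is a randomized algorithm that receives $\Gamma$ and $t$, draws independent observations from $N_p(0,K_T^{-1})$, and returns an element of $\cG(\Gamma)$. It reads each observation to a number of binary digits that is polynomial in $p$. Throughout this section, $t=t(p)$ is an integer computable in time polynomial in $p$, with $p^3\le t\le2^p$ for all large $p$. Recall that NP${}={}$RP would mean that satisfiability has a randomized polynomial-time algorithm with one-sided error.

\begin{theorem}\label{np}
Fix $C\ge55$. Suppose that a search algorithm runs in time polynomial in $p$ and draws at most $t$ observations. Suppose that, for all large $p$ and every model in $\cM(p,t)$, it returns with probability at least $2/3$ a graph that fits and has at most $C$ colors. Then NP${}={}$RP.
\end{theorem}

Since $G_T$ itself fits, the theorem covers exact selection. For $t=2^p$, the limit on the number of observations is no restriction for a polynomial-time algorithm.

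The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{ck})$.

\begin{theorem}\label{eth}
Under this hypothesis there is a $c>0$ such that no search algorithm running in time $2^{cp}$ returns $G_T$ with probability at least $2/3$ for all large $p$ and every model in $\cM(p,2^p)$.
\end{theorem}

There are at most $56^{3p}$ graphs in $\cG(\Gamma)$ with at most 55 colors. Up to the constant in the exponent, the lower bound therefore matches the length of an exhaustive list of candidates.

An algorithm that computes the posterior mode, or samples from the posterior, would return $G_T$ by Corollary \ref{few}. Theorem \ref{np} thus has the following consequence.

\begin{corollary}\label{mcmc}
Take $\lambda$ as in Corollary \ref{few} and $n=\lceil c_2(1+p/\log t)\rceil$. Unless NP${}={}$RP, no polynomial-time algorithm does either of the following for all large $p$ and every model in $\cM(p,t)$:
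\begin{enumerate}
\item[(a)] return a mode of \eqref{post} with probability at least $3/4$;
\item[(b)] return a graph whose law given $X$ is within total variation distance $1/4$ of \eqref{post}.
\end{enumerate}
\end{corollary}

In particular, under the same assumption, no Markov chain for this posterior with an efficiently computable starting point and efficiently computable moves mixes in polynomial time throughout the class. The next result shows that a power of $t$ is the right order for the sample size of efficient algorithms.

\begin{proposition}\label{easy}
Given $n\ge t^{10002}$ observations, an algorithm running in time polynomial in $p$ and $n$ returns $G_T$ with probability tending to one, uniformly over $\cM(p,t)$.
\end{proposition}

\section{Construction of the hard models}

Call a matrix $M\in\{0,\pm1\}^{m\times q}$ \emph{admissible} if it has no zero row or column and the equations $Mz=0$ include
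\begin{equation}\label{pins}
z_2=0,\qquad z_3=z_1,\qquad z_4=0 .
\end{equation}
A \emph{solution} of $M$ is a vector $\xi\in\{0,1\}^q$ with $\xi_1=1$ and $M\xi=0$. We also use a row with index 0, defined by $M_{01}=1$ and $M_{0j}=0$ for $j>1$. This row is not part of the product $Mz$.

We build a graph whose vertices nearly obey a system of linear relations, and we hide $\xi$ in a small perturbation of $q$ edges. The relations make the distribution depend on $\xi$ almost only through $\xi_1$ and $M\xi$, and both of these are known.

\subsection{The underlying graph}

Each vertex is either a \emph{source} or has one or two \emph{parents} created before it. A non-source vertex together with its parents forms a \emph{gate}. The graph $\Gamma$ joins any two vertices in the same gate, so a gate is an edge or a triangle. Each vertex \emph{carries} a linear form in the sources: a source carries itself, and any other vertex carries minus the sum of the forms of its parents.

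\begin{itemize}
\item[{\bf Step 1}] Create sources $h,y_0,\dots,y_m$. The source $h$ will be used $q$ times, and $y_c$ once for each nonzero entry in row $c$. For a source $w_0$ that is used $k$ times, create a \emph{wire} $w_0,w_1,\dots,w_{2k+1}$, in which the only parent of $w_i$ is $w_{i-1}$. The $i$th use takes $w_{2i}$, which carries $w_0$, or $w_{2i-1}$, which carries $-w_0$, according to the sign needed.

\item[{\bf Step 2}] For each column $j$, let $c_1<\dots<c_k$ be the rows among $0,\dots,m$ with a nonzero entry. Create a vertex $a_1$ whose parent is a wire vertex carrying $-M_{c_1j}y_{c_1}$. For $i=2,\dots,k$, create a vertex $b_i$ whose parents are $a_{i-1}$ and a wire vertex carrying $M_{c_ij}y_{c_i}$, and then a vertex $a_i$ with parent $b_i$. Put $v_j=a_k$. It carries $\sum_{c=0}^mM_{cj}y_c$.

\item[{\bf Step 3}] For each $j$, let $h_j$ be the vertex $w_{2j}$ of the wire of $h$. It carries $h$. Create a vertex $u_j$ with parents $h_j$ and $v_j$.
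\end{itemize}

The following properties can be read off from the construction. The number of vertices $p$ is at least $q$, and at most a constant times the number of nonzero entries of $M$. Distinct gates share no edge. Each vertex lies in one, two or three gates, of which at most one is a triangle, and it has degree at most 4. Each vertex carries a nonzero form with coefficients in $\{0,\pm1\}$. The two parents in a triangle carry forms in disjoint sets of sources. Finally, there is at most one directed path from any vertex to any other.

For $x\in\mathbb R^p$, let $s=s(x)$ be the vector of source coordinates, and let $r=r(x)$ be the vector of the sums $r_g=\sum_{a\in g}x_a$ over the gates $g$. The map $x\mapsto(s,r)$ is triangular with unit diagonal. By the uniqueness of directed paths, its inverse $B$ has entries in $\{0,\pm1\}$. Hence $\|B\|\le p$.

\subsection{The precision matrix and its coloring}

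Put $\theta=t^{12}$ and $\epsilon=t^{-6}$. Given a solution $\xi$, define $K$ and $\tilde K$ by
\begin{align}
x^\top Kx&=\theta\|r\|^2+x_h^2+x_{y_0}^2+\epsilon\|s\|^2+2\sum_{j=1}^q\xi_jx_{h_j}x_{v_j},\label{K}\\
x^\top\tilde Kx&=\theta\|r\|^2+(x_h+x_{y_0})^2+\epsilon\|s\|^2 .\label{Kt}
\end{align}
The matrix $K$ is supported on $\Gamma$. It equals $\theta+\xi_j$ on the edge $h_jv_j$ and $\theta$ on every other edge, and its diagonal entries lie in $[\theta,3\theta]$. The matrix $\tilde K$ does not involve $\xi$.

Give each vertex $a$ a \emph{type} $\tau(a)$ as follows.
\begin{center}
\begin{tabular}{cl}
\hline
Type&Vertices\\
\hline
1&$h$ and $y_0$\\
2&$y_1,\dots,y_m$\\
3&$h_1,\dots,h_q$\\
4&$v_1,\dots,v_q$\\
5&$u_j$ for $j\ne3,4$\\
6&$u_3$ and $u_4$\\
7, 8, 9&all other vertices, lying in 1, 2, 3 gates respectively\\
\hline
\end{tabular}
\end{center}
A \emph{type class} is the set of vertices of one type, or the set of edges with one unordered pair of endpoint types. There are at most $9+45$ nonempty type classes. The matrix $K$ is constant on each of them, except on the class $\{h_jv_j:1\le j\le q\}$.

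Let $G_T$ be the coloring by type classes in which this last class is split in two according to $\xi_j$. Both parts are nonempty, by \eqref{pins}. Let $\Lambda$ be the diagonal matrix with $\Lambda_{aa}=t^{-2^{\tau(a)+2}}$, and put
\[
K_T=\Lambda K\Lambda,\qquad\tilde K_T=\Lambda\tilde K\Lambda .
\]
The rescaling puts different type classes at different orders of magnitude. The objects $\Gamma$, $\Lambda$ and $\tilde K_T$ are computable from $M$ and $t$ in polynomial time, whether or not $M$ has a solution.

For a symmetric matrix $K'$, define $z(K')\in\mathbb R^q$ by
\begin{equation}\label{z}
z_j(K')=K'_{h_jv_j}+K'_{u_ju_j}-K'_{u_jh_j}-K'_{u_jv_j}.
\end{equation}
Note that $z(K)=\xi$.

\begin{theorem}\label{gadget}
Let $M$ be admissible with exactly one solution $\xi$. Suppose that $p\ge100$ and $p^3\le t\le2^p$. Then:
\begin{enumerate}
\item[(i)] The laws of $t$ observations from $N_p(0,K_T^{-1})$ and from $N_p(0,\tilde K_T^{-1})$ are within total variation distance $1/t$.
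\item[(ii)] If $G\in\cG(\Gamma)$ fits, then there is an $A\in L_G$ such that $z=z(\Lambda^{-1}A\Lambda^{-1})$ satisfies $z_1=1$ and $\|Mz\|_\infty\le4/t$.
\item[(iii)] $(\Gamma,G_T,K_T)\in\cM(p,t)$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks}

On the class $\cM(p,t)$, the posterior needs at most of order $1+p/\log t$ observations. Unless NP${}={}$RP, a polynomial-time search needs more than $t$. The difficulty lies entirely in the colors, because the graph is given and could in any case be learned efficiently. Under this assumption, better estimates of normalizing constants cannot remove it. A general guarantee for a search such as that of \citet{Li20} has to assume more than separation of the true model from its competitors. It might assume a bound on the condition number, or a gap between color values that is visible entry by entry.

Our results have limits. The consistency theorem uses a strong penalty on the number of colors, calibrated with a bound on the condition number, and not the equal model probabilities of \citet{Li20}. The lower bounds concern colorings of $\Gamma$ and its subgraphs in the worst case, and they do not rule out a good uncolored estimate of $K_T$. We do not know whether Theorem \ref{np} remains true when $C$ grows like a power of $p$.

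\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{cons}}

Write $d=d_G$ and $d_T=d_{G_T}$, both of which are at most $p^2$. Put $\nu=n+\delta-2$, so that $n\le\nu\le2n$. Let
\[
g(K)=|K|^{\nu/2}\exp[-\tfrac12\tr\{K(I+S)\}]
\]
be the integrand of $I_G(\delta+n,I+S)$. Let $\cE$ be the event $\tr S\le p^2n\kappa$. Markov's inequality gives $P(\cE^c)\le1/p$.

For $\eta>0$, let $\cB_G(\eta)$ be the set of $H\in L_G$ whose vertex values lie in $[p\eta,(p+1)\eta]$ and whose edge values lie in $[0,\eta]$. This box has volume $\eta^d$. By Gershgorin's theorem, its elements satisfy $0\preceq H\preceq2p\eta I$. We shall also use the fact that every color value $\vartheta_u$ of $K\in P_G$ satisfies $|\vartheta_u|\le\tr K$, so that
\begin{equation}\label{trace}
\tr K\ge d^{-1}\sum_u|\vartheta_u| .
\end{equation}

\emph{The prior constants.} Integrating over $I+\cB_G(p^{-2})$ gives a lower bound on $I_G(\delta,I)$. For an upper bound, we have $|K|^{(\delta-2)/2}\le e^{c_0p}e^{\tr K/4}$ with $c_0$ depending only on $\delta$, and we apply \eqref{trace}. The result is
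\begin{equation}\label{priorb}
e^{-p/2-1}p^{-2d}\le I_G(\delta,I)\le e^{c_0p}(8d)^d .
\end{equation}

\emph{The posterior constants.} Take $\eta=1/(2p^3n\kappa)$. On $\cE$, for $K\in P_G$ and $H\in\cB_G(\eta)$,
\[
g(K+H)\ge g(K)\exp\{-p\eta\tr(I+S)\}\ge e^{-1}g(K).
\]
With $K_1=(\nu/n)K_T$, this gives
\begin{equation}\label{low}
I_{G_T}(\delta+n,I+S)\ge e^{-1}\eta^{d_T}g(K_1).
\end{equation}
Let $Z_G$ be the set of matrices in $P_G$ whose color values lie in $\eta\mathbb Z$. Every $K\in P_G$ lies in $A-\cB_G(\eta)$ for some $A\in Z_G$. Therefore, on $\cE$,
\begin{equation}\label{up}
I_G(\delta+n,I+S)\le e\,\eta^d\sum_{A\in Z_G}g(A).
\end{equation}

Let $f_K$ denote the joint density of the sample under precision matrix $K$. Since $\tr K_1\le2p$,
\[
\frac{g(A)}{g(K_1)}\le e^{p}e^{-\tr A/2}\Big(\frac{f_{nA/\nu}(X)}{f_{K_T}(X)}\Big)^{\nu/n}.
\]
Since $\nu/(2n)\le1$ and $nA/\nu\in P_G$, Jensen's inequality gives
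\[
\mathbb E\Big(\frac{f_{nA/\nu}}{f_{K_T}}\Big)^{\nu/(4n)}\le\rho(nA/\nu,K_T)^{\nu/2}\le\rho_G^{n/2}.
\]
By \eqref{trace}, $\sum_{A\in Z_G}e^{-\tr A/8}\le(1+16d/\eta)^d$. We combine these bounds with \eqref{priorb}--\eqref{up} and the subadditivity of $x\mapsto x^{1/4}$. For a constant $c'$ depending only on $\delta$, we obtain
\[
\mathbb E\big[{\bf1}_{\cE}(m_G/m_{G_T})^{1/4}\big]\le e^{c'\omega(d+d_T)}\rho_G^{n/2}.
\]

\emph{The sum over competitors.} At most $(d+1)^{p+|E|}\le e^{\omega d}$ graphs have $d$ colors. Put $c''=c'+1$ and $c=12c''+4$, and let $R=\sum_{G\ne G_T}\pi(G\mid X)/\pi(G_T\mid X)$. The graphs with $d$ colors contribute to $\mathbb E[{\bf1}_\cE R^{1/4}]$ at most
\[
\exp\{c''\omega(d+d_T)-\lambda(d-d_T)/4\},
\]
with a further factor $e^{-n\Delta/2}$ if $d\le d_T$.

If $d>d_T$, then $d+d_T\le3J(d-d_T)$, and the contribution is at most $e^{-\omega(d-d_T)}$. If $d\le d_T$, then $n\Delta\ge J\lambda$ shows that it is at most $\exp(2c''J\omega-J\lambda/4)\le e^{-J\omega}$. Summing over $d$ gives $\mathbb E[{\bf1}_\cE R^{1/4}]\le3e^{-\omega}\le3e^{-p}$. Hence $P(R>e^{-2p})\le1/p+3e^{-p/2}$. Since $\pi(G_T\mid X)\ge1-R$, the theorem follows. \hfill$\square$

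\subsection{Proof of Theorem \ref{gadget}}

We write $K(x,x')=x^\top Kx'$, and similarly for other matrices. Let $\cU=\{x:r(x)=0\}$. On $\cU$, each coordinate equals the form that its vertex carries. Hence, for $x\in\cU$,
\[
\sum_j\xi_jx_{h_j}x_{v_j}=x_h\Big(\xi_1x_{y_0}+\sum_{c=1}^m(M\xi)_cx_{y_c}\Big)=x_hx_{y_0},
\]
and so
\begin{equation}\label{onU}
K(x,x)=(x_h+x_{y_0})^2+\epsilon\|s\|^2\qquad(x\in\cU).
\end{equation}

\emph{Part (i).} Let $H$ be the matrix of the last term in \eqref{K}. The edges $h_jv_j$ are disjoint, so $\|H\|\le1$. Write any $x$ as $x'+x''$, where $x'=B(s,0)\in\cU$ and $x''=B(0,r)$. Then $K(x,x)-\tilde K(x,x)=H(x,x)-H(x',x')$, which is at most $p^2(2\|s\|\|r\|+\|r\|^2)$ in absolute value. Since $\tilde K(x,x)\ge\theta\|r\|^2+\epsilon\|s\|^2$,
\begin{equation}\label{near}
|K(x,x)-\tilde K(x,x)|\le p^2\Big(\frac1{\sqrt{\theta\epsilon}}+\frac1\theta\Big)\tilde K(x,x)\le t^{-2}\tilde K(x,x).
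\end{equation}
In particular, $K$ is positive definite. The Kullback--Leibler divergence for one observation is at most $pt^{-4}/2$, and Pinsker's inequality proves (i).

\emph{Part (ii).} Suppose that $G$ fits. Choose $A\in P_G$ with $\rho(A,K_T)>t^{-1/5}$, and put $K'=\Lambda^{-1}A\Lambda^{-1}$. If some $\ell_i$ in \eqref{aff} were outside $[1/t,t]$, the affinity would be at most $\sqrt2\,t^{-1/4}\le t^{-1/5}$. Therefore
\begin{equation}\label{close}
t^{-1}K\preceq K'\preceq tK,\qquad|K'(x,x')|\le t\sqrt{K(x,x)K(x',x')} .
\end{equation}

Let $e_h$ and $e_c$, for $0\le c\le m$, be the elements of $\cU$ in which the source $h$, respectively $y_c$, equals 1 and all other sources vanish. By \eqref{onU}, the quadratic form $K$ takes the value $1+\epsilon$ at $e_h$ and at $e_0$, the value $2\epsilon$ at $e_h-e_0$, and the value $\epsilon$ at $e_c$ for $c\ge1$.

The vector $e_h$ is supported on the wire of $h$ and on the vertices $u_j$. It equals 1 at $h_j$ and $-1$ at $u_j$. The vector $e_c$ vanishes on the wire of $h$, and it equals $M_{cj}$ at $v_j$ and $-M_{cj}$ at $u_j$. Since $K'$ is supported on $\Gamma$, only the triangles $\{h_j,v_j,u_j\}$ contribute to $K'(e_h,e_c)$, and
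\[
K'(e_h,e_c)=\sum_jM_{cj}z_j(K')\qquad(0\le c\le m).
\]
For $c\ge1$, \eqref{close} now gives $\|Mz(K')\|_\infty\le t\sqrt{\epsilon(1+\epsilon)}\le2t^{-2}$. For $c=0$, it gives
\[
z_1(K')=K'(e_0,e_0)+K'(e_h-e_0,e_0)\ge t^{-1}-2t^{-2}\ge\frac1{2t}.
\]
Dividing $A$ by $z_1(K')$ proves (ii).

\emph{Part (iii), conditions (M1)--(M3).} Conditions (M1) and (M2) follow from the description of $K$ in Section 5, because $\Lambda$ is constant on types and does not change partial correlations. By \eqref{near} and $\|B\|\le p$, we have $K\succeq\epsilon(2p^2)^{-1}I\succeq t^{-7}I$. Gershgorin's theorem gives $K\preceq8\theta I$. Since $t^{-2048}\le\Lambda_{aa}\le t^{-8}$, condition (M3) follows.

\emph{Part (iii), condition (M4).} Suppose that $G$ fits and $d_G\le d_{G_T}$. Let $A$ and $K'$ be as in the proof of (ii). We must show that $G=G_T$. We first claim that
\begin{equation}\label{size}
\frac{\theta}{2t}\le K'_{ab}\le3t\theta\qquad\text{whenever $a=b$ or $ab$ is an edge of $\Gamma$.}
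\end{equation}
The upper bound, and the lower bound on the diagonal, follow at once from \eqref{close}. It remains to bound the edge entries from below.

Put $\eta=4t\sqrt\theta=4t^7$. Suppose that $f\in\cU$ has at most two nonzero source coordinates, each equal to $\pm1$. Then $K(f,f)\le5$, and \eqref{close} gives
\begin{equation}\label{row}
|(K'f)_a|\le\eta\qquad\text{for every vertex }a .
\end{equation}
Let $\{a,b,b'\}$ be a triangle gate, in any order. Its two parents carry forms in disjoint sets of sources. We can therefore choose such an $f$ with $f_a=0$ and $f_b=-f_{b'}=1$. Every other neighbor of $a$ forms a two-vertex gate with $a$, so $f$ vanishes there. Thus \eqref{row} reads $|K'_{ab}-K'_{ab'}|\le\eta$.

For each gate $g$, let $\mu_g$ be the entry of $K'$ on one of its edges, and let ${\bf1}_g$ be its indicator vector. Put
\[
W=K'-\sum_g\mu_g{\bf1}_g{\bf1}_g^\top .
\]
Each row of $W$ has at most two nonzero off-diagonal entries, each of size at most $\eta$. Moreover, $Wf=K'f$ for $f\in\cU$. Given $a$, choose $f$ among $e_h,e_0,\dots,e_m$ with $f_a=\pm1$. Its entries lie in $\{0,\pm1\}$, so \eqref{row} gives $|W_{aa}|\le3\eta$. Hence $\|W\|\le5\eta$.

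Now fix $g$, and let $x$ be the column of $B$ with $s=0$, $r_g=1$ and all other gate sums zero. Then $\|x\|^2\le p$ and $\tilde K(x,x)=\theta$. By \eqref{near} and \eqref{close},
\[
\mu_g=K'(x,x)-W(x,x)\ge(1-t^{-2})\theta/t-5p\eta .
\]
All edge entries in $g$ are within $\eta$ of $\mu_g$. Since $\theta/t=t^{11}$ and $\eta=4t^7$, this proves \eqref{size}.

By \eqref{size}, $G$ uses every edge of $\Gamma$. The numbers $2^{\tau+2}+2^{\tau'+2}$ are distinct multiples of 8 for distinct unordered pairs $\{\tau,\tau'\}$. The corresponding products $\Lambda_{aa}\Lambda_{bb}$ thus differ by a factor of at least $t^8>6t^2$. By \eqref{size} again, two vertices or two edges in different type classes have different entries in $A$. Every color of $G$ is therefore contained in a type class. The number of type classes is $d_{G_T}-1$. So $G$ splits at most one type class, and splits it into two parts.

Let $z=z(K')/z_1(K')$. By the proof of (ii) and by \eqref{pins}, the numbers $z_2$, $z_3-1$ and $z_4$ are at most $4/t$ in absolute value. In particular, $z_1>z_2$ and $z_3>z_4$. In view of \eqref{z}, the first inequality forces $G$ to split one of the classes
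\[
\{3,4\},\quad\{5,3\},\quad\{5,4\},\quad\text{vertices of type }5,
\]
where pairs of types denote edge classes. The second forces it to split one of
\[
\{3,4\},\quad\{6,3\},\quad\{6,4\},\quad\text{vertices of type }6 .
\]
The only class on both lists is $\{3,4\}$, which consists of the edges $h_jv_j$. So this class is split in two, and $K'$ is constant on every other type class.

Let $\xi'_j=1$ if $h_jv_j$ has the same color as $h_1v_1$, and let $\xi'_j=0$ otherwise. Since $z_1>z_2$, we have $\xi_2'=0$, and the color of $h_1v_1$ has the larger of the two values. Since $z_3>z_4$, it follows that $\xi'_3=1$ and $\xi'_4=0$. For $j\ne3,4$, we have $z_j=1$ if $\xi'_j=1$, and $z_j=z_2$ otherwise. Hence $\|z-\xi'\|_\infty\le4/t$, and
\[
\|M\xi'\|_\infty\le4(q+1)/t<1 .
\]
As $M\xi'$ is an integer vector, $\xi'$ is a solution of $M$. By uniqueness $\xi'=\xi$, that is, $G=G_T$. \hfill$\square$

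\subsection{Proof of Theorem \ref{np}}

We use two published results.

\emph{Projection games} \citep{Aro98,Raz98}. For every $\sigma>0$, there are an integer $R\ge2$ and a polynomial-time map with the following property. It sends a Boolean formula to a bipartite graph that has a function $\phi_{uv}:[R]\to[R]$ on each edge $(u,v)$, where $[R]=\{1,\dots,R\}$. A labeling $l$ of the vertices by elements of $[R]$ satisfies $(u,v)$ if $\phi_{uv}(l(u))=l(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\sigma$ of them.

\emph{Isolation} \citep{Mul87}. Give the elements of a $k$-set independent uniform weights in $\{1,\dots,2k\}$. Then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

\begin{lemma}\label{lin}
For every integer $C'\ge1$, there is a randomized polynomial-time map from formulas to admissible matrices $M$ with the following properties.
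\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $M$ has exactly one solution with probability at least the inverse of a polynomial in the size of the formula.
\item[(b)] If it is not, then every $z\in\mathbb R^q$ with $z_1=1$ and $\|Mz\|_\infty\le q^{-2}$ has more than $C'$ distinct coordinates.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Take a projection game with $\sigma<1/C'$. Introduce variables $z_1,\dots,z_4$ subject to \eqref{pins}. For every vertex $w$ of the game and every $F\subseteq[R]$, introduce a variable $z_{w,F}$, and write $z_{w,a}$ for $z_{w,\{a\}}$. Impose
\[
z_{w,F}=\sum_{a\in F}z_{w,a}\quad(|F|\ne1),\qquad z_{w,[R]}=z_1,\qquad z_{v,b}=z_{u,\phi_{uv}^{-1}(b)},
\]
the last for every edge $(u,v)$ and every $b\in[R]$. A labeling that satisfies all edges gives a solution, namely $z_{w,F}={\bf1}\{l(w)\in F\}$.

Let $k$ be the number of variables so far. Draw weights $\alpha_i$ as in the isolation lemma, draw $\beta$ uniformly from $\{1,\dots,2k^2\}$, and impose $\sum_i\alpha_iz_i=\beta z_1$. To keep all coefficients in $\{0,\pm1\}$, we write this equation with $\alpha_i$ new copies of $z_i$ and $\beta$ new copies of $z_1$, and tie each copy to its original by an equation. With probability at least $1/(4k^2)$, the solution of minimum weight is unique and its weight is $\beta$. This proves (a).

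For (b), suppose that $z_1=1$, that $\|Mz\|_\infty\le\gamma=q^{-2}$, and that $z$ has at most $C'$ distinct coordinates. Since $q\ge2^{R+1}$, we have $\gamma\le1/(8R^2)$. For each right vertex $v$, we have $\sum_bz_{v,b}\ge1-2\gamma$. Choose $l(v)$ with $z_{v,l(v)}\ge(1-2\gamma)/R$. For each left vertex $u$, put
\[
F_u=\{a:z_{u,a}\ge1/(2R^2)\}.
\]
For an edge $(u,v)$, the sum of $z_{u,a}$ over $a\in\phi_{uv}^{-1}(l(v))$ is at least $(1-2\gamma)/R-2\gamma\ge1/(2R)$. So $F_u$ meets $\phi_{uv}^{-1}(l(v))$.

If we add the elements of $F_u$ to a set $F$ one at a time, then $z_{u,F}$ increases at each step by at least $1/(2R^2)-2\gamma>0$. Hence $|F_u|\le C'$. Labeling each $u$ by a uniform element of $F_u$ now satisfies each edge with probability at least $1/C'>\sigma$. The formula is therefore satisfiable. \hfill$\square$

\medskip
Suppose that an algorithm as in Theorem \ref{np} exists. Given a formula, apply Lemma \ref{lin} with $C'=2(C+1)^4$. By adding new variables with equations $z_i=0$, we may assume that $p$ is as large as the algorithm requires. Compute $\Gamma$, $\Lambda$ and $\tilde K_T$.

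Run the algorithm, up to its time bound, on observations from $N_p(0,\tilde K_T^{-1})$. The matrix $\tilde K_T$ has rational entries with $O(p)$ digits. The rounded observations can thus be simulated in polynomial time, with total variation error at most $t^{-2}$ each. Let $G$ be the output. Accept if $G\in\cG(\Gamma)$, $d_G\le C$, and the linear program
\begin{equation}\label{lp}
A\in L_G,\qquad z=z(\Lambda^{-1}A\Lambda^{-1}),\qquad z_1=1,\qquad\|Mz\|_\infty\le q^{-2}
\end{equation}
is feasible. This can be checked in polynomial time.

Suppose that the formula is unsatisfiable and $d_G\le C$. The entries of any $A\in L_G$ take at most $C+1$ values. Each $z_j$ is a linear combination of four entries of $A$, with coefficients that depend only on whether $j\in\{3,4\}$. So $z$ has at most $C'$ distinct coordinates, and \eqref{lp} is infeasible by Lemma \ref{lin}(b). We never accept.

Suppose that the formula is satisfiable. With inverse polynomial probability, $M$ has exactly one solution. In that case, Theorem \ref{gadget}(iii) gives a model in $\cM(p,t)$. By Theorem \ref{gadget}(i), the simulated observations are within total variation distance $2/t$ of observations from this model. With probability at least $2/3-2/t$, the output therefore fits and has at most $C$ colors. Since $4/t\le q^{-2}$, Theorem \ref{gadget}(ii) then shows that \eqref{lp} is feasible, and we accept.

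Polynomially many independent repetitions decide satisfiability with one-sided error. Hence NP${}={}$RP. \hfill$\square$

\subsection{Proof of Theorem \ref{eth}}

We again use two published results. First, suppose that for every $\varepsilon>0$ a randomized algorithm decides, in time $O(2^{\varepsilon k})$, the satisfiability of 3-CNF formulas on $k$ variables that have at most one satisfying assignment. Then the randomized exponential time hypothesis fails \citep{Cal08}. Second, for every $\varepsilon>0$, a 3-CNF formula on $k$ variables can be written in time $2^{\varepsilon k}\mathrm{poly}(k)$ as a disjunction of at most $2^{\varepsilon k}$ formulas in 3-CNF, on the same variables and with $O_\varepsilon(k)$ clauses each \citep{Imp01}.

Suppose that the theorem fails, so that a successful algorithm exists for every $c>0$. Fix $\varepsilon>0$ and decompose a formula that has at most one satisfying assignment. Each piece also has at most one. A piece in which some variable does not occur is therefore unsatisfiable, and we discard it.

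For each remaining piece, form an admissible matrix as follows. Take $z_1,\dots,z_4$ subject to \eqref{pins}, and one further variable for each Boolean variable. For each clause, add one variable for each of the at most seven assignments to its variables that satisfy it. Require these to sum to $z_1$. For each Boolean variable of the clause, require the variables of the assignments that set it to true to sum to the variable representing it. Solutions of $M$ then correspond bijectively to satisfying assignments of the piece. The matrix has $O_\varepsilon(k)$ nonzero entries, so $k\le p\le C_\varepsilon k$ for a constant $C_\varepsilon\geq 1$.

Take $t=2^p$ and $c=\min(\varepsilon/C_\varepsilon,1)$. Run the algorithm on observations simulated from $\tilde K_T$; it draws at most $t$ of them. Read a candidate $\xi$ from the colors of the edges $h_jv_j$, and accept if it is a solution of $M$. If the piece is satisfiable, Theorem \ref{gadget} shows that we accept with probability at least $2/3-2/t$. Otherwise we never accept. The total time over all pieces is $2^{2\varepsilon k}\mathrm{poly}(k)$. As $\varepsilon$ is arbitrary, this contradicts the hypothesis. \hfill$\square$

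\subsection{Proof of Proposition \ref{easy}}

Put $\kappa=t^{5000}$ and $\gamma=1/(2p\kappa)$. Suppose that two vertex colors, or two edge colors, of $G_T$ had values within $\gamma$ of each other. Replacing one value by the other changes $K_T$ by at most $p\gamma$ in Frobenius norm. The resulting matrix $K$ then satisfies $\sum_i(\ell_i-1)^2\le1/4$ in the notation of \eqref{aff}. It is positive definite, has fewer colors, and satisfies $-\log\rho(K,K_T)\le1/4$. This contradicts (M4). So any two such values differ by more than $\gamma$.

With probability at least $1-2e^{-p}$, we have $\|n^{-1}K_T^{1/2}SK_T^{1/2}-I\|\le c\sqrt{p/n}$ for an absolute constant $c$ \citep[Theorem 4.6.1]{Ver18}. Since $K_T\preceq I$ and $n\ge p^6\kappa^2$, it follows for large $p$ that $\|nS^{-1}-K_T\|\le\gamma/5$. Give two vertices, or two edges of $\Gamma$, the same color when their entries in $nS^{-1}$ differ by less than $\gamma/2$. The result is $G_T$. \hfill$\square$

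\end{document}
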